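# Robust Equilibria in Investment Games Played by Risk-Revising Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-revising players hold a coherent risk measure ex ante and revise it time-consistently after observing their types. Under complete information they have nothing to revise. We show that the effect of revision nevertheless persists as information becomes complete. We study Kajii–Morris robustness on finite type spaces, for spectral risk measures with bounded spectra. The main result concerns investment games, which have any finite number of players, a safe and a risky action, strategic complementarities, and no ties between the two actions. In these games we characterize exactly the pure equilibria that are robust under ex ante play. Contagion toward the safe action obeys the risk-neutral criterion, while contagion toward the risky action obeys a criterion with discounted gains. When all players use average value-at-risk (AV@R) at levels in $(0,1)$, revised interim play yields the same robust set. This set does not depend on the levels, is never empty, and can be exponentially large. Players who do not revise have at most one robust pure equilibrium in these games. An example without a safe action shows that AV@R at any level in $(0,1)$ can destroy the ex ante robustness of a potential maximizer.

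**Keywords:** Risk-revising players · Robustness to incomplete information · Spectral risk measures · Equilibrium selection

## 1 Introduction

A risk-averse player who applies the same risk measure before and after learning her type may wish to abandon her own plan. Liu [1] addresses this problem with risk-revising players, whose interim preferences come from the decomposition of risk measures of Pflug and Pichler [2]. Three equilibrium notions result. Risk-averse Nash equilibrium (RANE) describes ex ante play. Risk-revised Bayesian Nash equilibrium (RRBNE) describes interim play with revision, and risk-averse Bayesian Nash equilibrium (RABNE) describes interim play without it. Later work treats the persuasion of a risk-revising receiver [3] and learning in risk-averse Bayesian games [4].

It is observed in [1] that complete information removes both the risk and the need for revision. Indeed, all three notions then reduce to Nash equilibrium. This paper asks whether revision also becomes irrelevant when information is *almost* complete.

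Since Rubinstein's email game [5], it has been known that rare types can overturn a strict equilibrium by contagion. Kajii and Morris [6] call an equilibrium robust if every nearby game with incomplete information has an equilibrium close to it. For risk-neutral players, potentials give sufficient conditions for robustness [7, 8]. In binary-action supermodular games, Oyama and Takahashi characterize it for generic payoffs [9] and, at extreme action profiles, for all payoffs [10].

With heterogeneous priors, an equilibrium of a generic game is robust only if it is the unique rationalizable profile [11]. As risk aversion can represent inconsistent beliefs [1], one might expect revision to leave few robust equilibria. Equilibrium selection has also been studied in global games with ambiguity and prior-by-prior updating [12], and under risk-sensitive evolutionary learning [13]. In those models the preference applied at the moment of choice is exogenous. A revised preference depends on the equilibrium being played, and to our knowledge robustness has not been examined in this case.

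We first identify what remains of a spectral risk measure with a bounded spectrum near a strict equilibrium. A rare type behaves approximately like a loss-averse agent whose reference point is the loss *at that equilibrium*. She weights gains by a number $\theta_i\in[0,1]$, the ratio of the smallest to the largest value of her spectrum. For spectra that are constant near both ends, this description is exact in every finite game (Theorem 1). The kink is related to first-order risk aversion [14], and the endogenous reference point resembles the one postulated by Shalev [15].

We then solve the robustness problem for pure equilibria of investment games. These are binary-action supermodular games in which one action is safe, and we assume that the two actions never tie against a pure profile. An equilibrium is robust under ex ante play if and only if two finite systems of linear inequalities are both infeasible (Theorem 2). The system that governs withdrawal from investment does not involve the risk measures. The system that governs entry discounts gains by $\theta_i$. For AV@R players the same answer holds under revised interim play (Theorem 3).

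In these games, therefore, revision can only add robust equilibria. Each equilibrium is judged from its own reference point, so several can be robust at once. Risk aversion without revision cannot produce this multiplicity (Theorem 4). Outside the class, revision can also remove a robust equilibrium (Proposition 1).

Several tools are borrowed. Sequential obedience, the counting argument of Lemma 4, and the ordered type spaces used for contagion come from [9] and from Morris, Oyama and Takahashi [16]. We claim no novelty for the risk-neutral case of Theorem 2. Lemma 6 adapts the threshold construction of global games [17]. The new difficulty is that ex ante risk is not a sum over types, so the incentives of each type depend on the losses of all the others.

Section 2 sets up the model, and Section 3 proves the characterization. Section 4 compares revising players with non-revising and risk-neutral ones. Section 5 gives examples, and Section 6 concludes.

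## 2 Game model

### 2.1 Risk preferences and equilibria

We use the framework of [1], in which players minimize losses. A game $\mathbb G$ has players $\mathcal I=\{1,\dots,I\}$ with $I\ge2$, finite action sets $A_i$ with $|A_i|\ge 2$, and finite type sets $T_i$. It has a fully supported common prior $P$ on the set of states $T=\prod_iT_i$, losses $l^i:T\times A\to\mathbb R$, and risk measures $\rho^i$. A profile of strategies $\beta_i:T_i\to\Delta(A_i)$ induces the random average loss

$$L^i_\beta(t)=\sum_{a\in A}l^i(t,a)\prod_{j}\beta_j(a_j|t_j).$$

We write $s^+=\max(s,0)$ and $s^-=\max(-s,0)$.

**Definition 1.** (Spectral risk measure [18]). A spectrum is a nondecreasing function $\sigma:(0,1)\to[0,\infty)$ with integral one. It defines $\rho(X)=\int_0^1\sigma(u)\,\mathrm{V@R}_u(X)\,du$, where $\mathrm{V@R}_u(X)$ is the $u$-quantile of $X$.

*Throughout, each $\rho^i$ is spectral with a bounded spectrum $\sigma_i$.* We extend $\sigma_i$ to $[0,1]$ by its limits and put

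$$\underline\sigma_i=\sigma_i(0),\qquad \bar\sigma_i=\sigma_i(1)\ge1,\qquad \theta_i=\underline\sigma_i/\bar\sigma_i .$$

Player $i$ is *responsive* if $\sigma_i>0$ on $(0,1)$. A risk-neutral player is responsive and has $\theta_i=1$. The measure $\mathrm{AV@R}_\alpha$ has spectrum $(1-\alpha)^{-1}\mathbf 1_{[\alpha,1)}$. For $\alpha\in(0,1)$, a player who uses it has $\theta_i=0$ and is not responsive.

Let $\psi(p)=\int_{1-p}^1\sigma$, which is concave and nondecreasing. We use the standard representations [19]

$$\rho(X)=\int_0^\infty\psi(P(X>s))\,ds-\int_{-\infty}^0\big[1-\psi(P(X>s))\big]\,ds=\max_{Z\in\mathfrak M}\mathbb E[ZX],\tag{1}$$

where $\mathfrak M=\{Z:\mathbb EZ=1,\ \mathbb E[Z\mathbf 1_B]\le\psi(P(B))\text{ for all }B\subseteq T\}$. A maximizer $Z$ is called *optimal for $X$*.

**Equilibrium notions.** A profile $\beta$ is a *RANE* if each $\beta_i$ minimizes $\rho^i(L^i_{(\beta_i',\beta_{-i})})$ over all $\beta_i'$. It is a *RABNE* if no type $t_i$ can lower $\rho^i(L^i|t_i)$ by deviating to a pure action. Here $\rho^i(\cdot|t_i)$ applies the spectrum $\sigma_i$ to the conditional law.

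Suppose that $\rho^i=\mathrm{AV@R}_{\alpha_i}$ for all $i$, and let $Z^i$ be optimal for $L^i_\beta$. The revised preference of type $t_i$ is conditional AV@R at level

$$1-(1-\alpha_i)\,\mathbb E[Z^i|t_i],$$

where $\mathrm{AV@R}_1$ is the maximum [1, 2]. We call $\beta$ an *RRBNE* if, for some such choice of $(Z^i)_i$, no type can lower her revised risk by deviating to a pure action. Thus the revision is always induced by the profile being played. In the terminology of [1], $\beta$ is a $Z_{\tau,\beta}$-revised Bayesian Nash equilibrium.

The next lemma collects standard facts. Part (iii) is the supporting-belief property behind dynamically consistent updating [20].

**Lemma 1.**

*(i) Every $Z\in\mathfrak M$ satisfies $\underline\sigma\le P(t)^{-1}\int_0^{P(t)}\sigma\le Z(t)\le\bar\sigma$ for all $t$.*

*(ii) Let $Z$ be optimal for $X$, and let $B=\{X\ge r\}$. Then $Z\ge\sigma(1-P(B))$ on $B$, and $Z\le\sigma(1-P(B))$ off $B$.*

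*(iii) If $\beta$ is a RANE, then each player has a $Z^i$, optimal for $L^i_\beta$, such that every $\beta_i(t_i)$ minimizes $\mathbb E[Z^iL^i|t_i]$ with $Z^i$ and $\beta_{-i}$ held fixed.*

*Proof.* For (i), apply the constraints defining $\mathfrak M$ to $\{t\}$ and its complement.

For (ii), note that $\mathbb E[ZX]$ is given by the integrals in (1) with $\mathbb E[Z\mathbf 1_{X>s}]$ in place of $\psi(P(X>s))$. Optimality therefore forces $\mathbb E[Z\mathbf 1_B]=\psi(p)$, where $p=P(B)$. For $t\in B$, the constraint for $B\setminus\{t\}$ gives

$$P(t)Z(t)\ge\psi(p)-\psi(p-P(t))\ge P(t)\sigma(1-p).$$

For $t\notin B$, use $B\cup\{t\}$ in the same way.

For (iii), the function $(\beta_i',Z)\mapsto\mathbb E[ZL^i_{(\beta_i',\beta_{-i})}]$ is bilinear on compact convex sets. By the minimax theorem, the minimax strategy $\beta_i$ is part of a saddle point. ∎

### 2.2 Almost complete information

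Fix the spectra and a complete information game $g$ with losses $g^i:A\to\mathbb R$. Let $M=\max_{i,a,a'}|g^i(a)-g^i(a')|$.

A type $t_i$ is *normal* if $l^i((t_i,t_{-i}),\cdot)=g^i$ for all $t_{-i}$. The game $\mathbb G$ is an *$\varepsilon$-elaboration* of $g$ if, with probability at least $1-\varepsilon$, all players have normal types. The losses of the other types are unrestricted. Let $\pi_\beta(a)$ be the probability that $a$ is played under $\beta$.

**Definition 2.** (Robustness, after [6]). A pure equilibrium $a^*$ of $g$ is *RANE-robust* if, for every $\delta>0$, there is $\varepsilon>0$ such that every $\varepsilon$-elaboration has a RANE $\beta$ with $\pi_\beta(a^*)\ge1-\delta$. *RRBNE-robustness* and *RABNE-robustness* are defined in the same way.

Given $a^*$, define the *excess loss* $X^i_\beta=L^i_\beta-g^i(a^*)$. For a normal type, $|X^i_\beta(t)|$ is at most $M$ times the probability that $a^*$ is not played at $t$. Hence, if $\pi_\beta(a^*)\ge1-\delta$ in an $\varepsilon$-elaboration, Markov's inequality gives

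$$P(|X^i_\beta|\ge r)\le\varepsilon+M\delta/r\qquad(r>0).\tag{2}$$

**Definition 3.** (Investment game). The game $g$ is an *investment game* if $A_i=\{0,1\}$ and $g^i(a)=-a_if_i(a)$, where the return $f_i$ is independent of $a_i$, nondecreasing in $a_{-i}$, and never zero on $A$.

Action 1 is investment, and action 0 is safe. The class contains standard models of technology adoption, currency attacks and debt rollover.

We identify a pure profile with its set $S$ of investors. It is an equilibrium exactly when $S=\{i:f_i(S)>0\}$, and it is then strict. We extend $f_i$ multilinearly and write $x_j=\beta_j(1|t_j)$. A normal type then has loss $-x_if_i(x)$. Both $|f_i|$ and the differences between values of $f_i$ are at most $M$.

## 3 Equilibrium analysis

### 3.1 Risk evaluation near a strict equilibrium

In this subsection, $g$ is any finite game and $a^*$ is a strict equilibrium. Define

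$$\phi_i(s)=\bar\sigma_is^+-\underline\sigma_is^-=\bar\sigma_i\,(s^+-\theta_is^-).$$

We first show that $\rho^i$ is nearly additive across states for losses that are rarely different from zero. For AV@R this is also visible in the formula of Rockafellar and Uryasev [21].

**Lemma 2.** *For every $\eta>0$ there is $p_0>0$ such that, whenever $X$ and $X'$ vanish outside an event of probability at most $p_0$,*

$$\big|\rho^i(X')-\rho^i(X)-\mathbb E[\phi_i(X')-\phi_i(X)]\big|\le\eta\,\mathbb E|X'-X|.$$

*The number $p_0$ depends only on $\eta$ and $\sigma_i$. If $\sigma_i$ is constant near $0$ and near $1$, the statement also holds with $\eta=0$.*

*Proof.* Put $r_+(p)=\psi_i(p)-\bar\sigma_ip$ and $r_-(p)=1-\psi_i(1-p)-\underline\sigma_ip$. By (1),

$$\rho^i(X)-\mathbb E\phi_i(X)=\int_0^\infty r_+(P(X>s))\,ds-\int_{-\infty}^0r_-(P(X\le s))\,ds.$$

Almost everywhere, $r_+'(p)=\sigma_i(1-p)-\bar\sigma_i$ and $r_-'(p)=\sigma_i(p)-\underline\sigma_i$. Both functions are therefore $\eta$-Lipschitz on $[0,p_0]$ for small $p_0$. The claim follows from $\int_{\mathbb R}|P(X'>s)-P(X>s)|\,ds\le\mathbb E|X'-X|$. ∎

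A deviation may involve a large mass of types, and Lemma 2 then does not apply. The next lemma removes such deviations from consideration. Let $m>0$ be the smallest cost of a unilateral pure deviation from $a^*$, and put $\kappa=m/(4M\max_j\bar\sigma_j)\le1/4$.

**Lemma 3.** *Fix $i$ and $\beta_{-i}$. Let $G$ be an event on which all types are normal and all opponents of $i$ play $a^*_{-i}$. Suppose that $P(G^c)\le\delta\le\kappa/(4\bar\sigma_i)$, and put*

$$C_i=\{t_i:P(G^c|t_i)\le\kappa\},\qquad H_i=G\cap\{t_i\in C_i\}.$$

*Then $P(H_i^c)\le2\delta/\kappa$. Moreover, modifying any strategy of player $i$ to play $a_i^*$ on $C_i$ increases neither $\rho^i(X^i)$ nor $\mathbb E\phi_i(X^i)$.*

*Proof.* Markov's inequality gives $P(t_i\notin C_i)\le\delta/\kappa$, which proves the first claim. In particular, $\psi_i(P(H_i^c))\le1/2$.

Let $X'$ and $X$ be the excess losses before and after the modification. Let $y(t_i)$ be the probability that the modification moves to $a_i^*$, so that $y=0$ off $C_i$. Types in $C_i$ are normal, and $X=0$ on $H_i$. With $Y=my\mathbf 1_{H_i}$ and $V=My\mathbf 1_{G^c}$, we have

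$$X'\ge X+Y-V,\qquad \mathbb EY\ge\tfrac m2\,\mathbb Ey,\qquad \bar\sigma_i\,\mathbb EV\le\bar\sigma_iM\kappa\,\mathbb Ey\le\tfrac m4\,\mathbb Ey.$$

For $s>0$, let $p=P(X>s)\le P(H_i^c)$ and $q=P(Y>s)$. Since $X$ and $Y$ have disjoint supports, $P(X+Y>s)=p+q$. Concavity gives

$$\psi_i(p+q)-\psi_i(p)\ge q\,\frac{1-\psi_i(p)}{1-p}\ge\frac q2.$$

The negative parts of $X+Y$ and $X$ agree, so (1) yields $\rho^i(X+Y)\ge\rho^i(X)+\mathbb EY/2$. By Lemma 1(i),

$$\rho^i(X')\ge\rho^i(X+Y)-\bar\sigma_i\,\mathbb EV\ge\rho^i(X).$$

Finally, $\phi_i$ is nondecreasing and $\bar\sigma_i$-Lipschitz, so $\mathbb E\phi_i(X')-\mathbb E\phi_i(X)\ge\bar\sigma_i(\mathbb EY-\mathbb EV)\ge0$. ∎

**Theorem 1.** (Reference dependence). *Let $a^*$ be a strict equilibrium of a finite game $g$, and let every spectrum be constant near $0$ and near $1$. There is $\delta>0$, depending only on these data, with the following property. Let $\beta$ be a profile in any game $\mathbb G$ such that, with probability at least $1-\delta$, all types are normal and choose the pure actions $a^*$. Then $\beta$ is a RANE if and only if every $\beta_i(t_i)$ minimizes*

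$$\mathbb E\big[(L^i-g^i(a^*))^+-\theta_i\,(L^i-g^i(a^*))^-\,\big|\,t_i\big]$$

*over $\Delta(A_i)$, given $\beta_{-i}$.*

*Proof.* Apply Lemma 3 with $G$ equal to the event in the statement. Every type in $C_i$ occurs in $G$, so $\beta_i$ plays $a_i^*$ on $C_i$. Both $\rho^i(X^i)$ and $\mathbb E\phi_i(X^i)$ attain their minimum among strategies with this property.

For these strategies, $X^i$ vanishes on $H_i$. If $\delta$ is small, Lemma 2 with $\eta=0$ and $X=0$ shows that the two objectives coincide on them. Minimizing $\mathbb E\phi_i(X^i)$ is equivalent to minimizing type by type. ∎

An AV@R player thus minimizes her expected loss in excess of the equilibrium loss. Her level $\alpha_i\in(0,1)$ affects only how small $\delta$ must be.

### 3.2 Robust equilibria of investment games

Let $S$ be a pure equilibrium of an investment game, and let $J$ be the set of responsive players outside $S$. A player *switches* if she takes, with probability one, the action that she does not take at $S$.

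Put $h_i(s)=\theta_is^+-s^-$. For a set $R$ of players on the same side of $S$ as $i$, define

$$d_i(R)=\begin{cases}-f_i(S\setminus R),& i\in S,\\ h_i\big(f_i(S\cup R)\big),& i\in J.\end{cases}$$

This is the incentive of $i$ to switch once the players in $R$ have switched. It is nondecreasing in $R$. A *sequence* $\gamma$ is a nonempty list of distinct players, and $\gamma_{<i}$ is the set of players listed before $i$.

**Definition 4.** (Cascade). A *cascade* is a probability distribution $\nu$ on sequences such that

$$\sum_{\gamma\ni i}\nu(\gamma)\,d_i(\gamma_{<i})\ge0\qquad\text{for every player }i.\tag{3}$$

It is an *exit cascade* if its sequences lie in $S$, and an *entry cascade* if they lie in $J$.

Condition (3) is the sequential obedience condition of [16], applied to the modified incentives $d_i$.

**Theorem 2.** (Characterization). *For any bounded spectra, a pure equilibrium of an investment game is RANE-robust if and only if it admits neither an exit cascade nor an entry cascade.*

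For sufficiency we use the following form of the generalized critical path theorem of [9].

**Lemma 4.** *Let $K$ be $S$ or $J$, and suppose that no cascade has all its sequences in $K$. The following holds for every sufficiently small $c>0$, uniformly over games $\mathbb G$. Let $B$ be an event containing every state at which some type is not normal. Then there are sets $D_i\subseteq T_i$, $i\in K$, containing the non-normal types, such that $R(t)=\{j\in K:t_j\in D_j\}$ satisfies*

$$P\big(B\cup\{R\ne\emptyset\}\big)\le(2+M/c)\,P(B)$$

*and*

$$\mathbb E\big[M\mathbf 1_B+d_i(R)\mathbf 1_{B^c}\,\big|\,t_i\big]\le-c\qquad\text{for all }i\in K,\ t_i\notin D_i.\tag{4}$$

*Proof.* The case $K=\emptyset$ is trivial. Otherwise, the minimax theorem gives $\lambda\in\Delta(K)$ such that, for small $c$,

$$\sum_{i\in\gamma}\lambda_id_i(\gamma_{<i})\le-2c\qquad\text{for every sequence }\gamma\text{ in }K.$$

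Start from empty sets $D_i$. As long as some type violates (4), add one such type. The process stops because types are finite. Non-normal types always violate (4), so all of them are added.

Let $\gamma(t)$ list the final set $R(t)$ in the order in which the corresponding types were added. Every added type $t_i$ satisfies

$$\mathbb E\big[(M+c)\mathbf 1_B+(d_i(\gamma(t)_{<i})+c)\mathbf 1_{B^c}\,\big|\,t_i\big]>0.$$

Multiplying by $\lambda_iP(t_i)$ and summing over all added types gives

$$0\le(M+c)P(B)-c\,P(B^c\cap\{R\neq\emptyset\}),$$

which implies the bound. ∎

*Proof of sufficiency in Theorem 2.* Fix an $\varepsilon$-elaboration, and let $c$ be small enough for both $S$ and $J$ in Lemma 4.

*Step 1: a restricted game.* Let $B_1$ be the event that some type is not normal. Apply Lemma 4 to $(J,B_1)$, and call the resulting random set $R_1$. For $i\notin S\cup J$, let $D_i$ consist of the non-normal types. Put $B_2=B_1\cup\{R_1\ne\emptyset\}$, and apply Lemma 4 to $(S,B_2)$ to obtain $R_2$. The event $G=\{t_j\notin D_j\text{ for all }j\}$ satisfies

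$$P(G^c)\le\delta:=(2+M/c)^2\varepsilon.$$

Call a strategy *restricted* if all types outside $D_i$ play as at $S$. The restricted strategies form compact convex sets. Each ex ante risk is continuous, and it is convex in the player's own strategy. Kakutani's theorem therefore gives an equilibrium $\beta$ of the restricted game, and $\pi_\beta(S)\ge1-\delta$.

It remains to show, for small $\varepsilon$, that every strategy can be replaced by a restricted one with no greater risk against $\beta_{-i}$.

*Step 2: incentives under $\phi_i$.* Let $i\in S\cup J$ and $t_i\notin D_i$. We claim that moving probability $y$ away from the action prescribed at $S$ raises $\mathbb E[\phi_i(X^i)|t_i]$ by at least $\bar\sigma_icy$.

If $i\in J$, the change at each state is $-\bar\sigma_iy\,h_i(f_i(x))$. Off $B_1$, only players in $S\cup R_1$ can invest, so $h_i(f_i(x))\le d_i(R_1)$. On $B_1$ we have $h_i(f_i(x))\le M$. The claim follows from (4).

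If $i\in S$, the excess loss changes from $f_i(S)-f_i(x)$ to $f_i(S)-(1-y)f_i(x)$. Off $B_2$,

$$f_i(S\setminus R_2)\le f_i(x)\le f_i(S).\tag{5}$$

Since $f_i(S)>0$, both excess losses are nonnegative there. The change in $\phi_i$ is then $\bar\sigma_iyf_i(x)\ge-\bar\sigma_iy\,d_i(R_2)$. On $B_2$ the change is at least $-\bar\sigma_iyM$. Again (4) gives the claim.

*Step 3: players in $S\cup J$.* Take any strategy of such a player. By Lemma 3, we may assume that it plays as at $S$ on $C_i$. Let $X'$ be its excess loss.

Reset all remaining types outside $D_i$ to the prescribed action. Let $X$ be the new excess loss, and let $y(t_i)$ be the probability moved. Both $X'$ and $X$ vanish on $H_i$, and $|X'-X|\le My$. For small $\varepsilon$, Lemma 2 applies with $\eta=c/M$. Together with Step 2, it gives

$$\rho^i(X')-\rho^i(X)\ge(\bar\sigma_ic-\eta M)\,\mathbb Ey\ge0.$$

*Step 4: players outside $S\cup J$.* For small $\varepsilon$, the spectrum of such a player vanishes on $(0,\delta]$. Let $X'$ be her excess loss under any strategy, and let $X$ be her excess loss after all normal types are reset to action 0.

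Both are nonnegative on $G$, because $f_i(S)<0$. The second integral in (1) therefore vanishes for both. Since $X^+\le (X')^+$, we obtain $\rho^i(X)\le\rho^i(X')$.

Hence $\beta$ is a RANE. All requirements on $\varepsilon$ were independent of the elaboration. ∎

**Chain elaborations.** Necessity uses a finite variant of the type spaces in [9, 16]. Let $\nu$ be a distribution on sequences, and let $K$ be the set of players that occur in its support. Fix $\varepsilon\in(0,1)$, an integer $N\ge3I/\varepsilon$, and $\xi\in(0,\varepsilon/3]$.

Each player outside $K$ has a single type, which is normal. Each player in $K$ has types $\{1,\dots,N+I\}\cup\{\infty\}$. Types $1,\dots,I$ are *committed*: they lose $M+2$ from the action prescribed at $S$ and $M+1$ from the other action, whatever the opponents do. All remaining types are normal. Define two distributions on states.

- Under $P_1$, draw $k$ uniformly from $\{0,\dots,N-1\}$ and, independently, $\gamma$ from $\nu$. The player in position $r$ of $\gamma$ has type $k+r$. The other players in $K$ have type $\infty$.
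- Under $P_2$, draw one player uniformly from $K$, and draw her type uniformly from $\{I+1,\dots,N\}$. The other players in $K$ have type 1.

Let $P_0=(1-\varepsilon/3)P_1+(\varepsilon/3)P_2$. The prior is $P=(1-\xi)P_0+\xi U$, where $U$ is uniform on $T$. A committed type occurs with probability at most $I/N+\varepsilon/3+\xi\le\varepsilon$, so this is an $\varepsilon$-elaboration.

For $i\in K$ and $I<n\le N$, let $Q=\{j\in K:t_j<n\}$. Conditionally on $t_i=n$,

$$\begin{aligned}&\text{under }P_1,\ Q\text{ has the law of }\gamma_{<i}\text{ under }\nu(\cdot\,|\,i\in\gamma);\\ &\text{under }P_2,\ Q=K\setminus\{i\}.\end{aligned}\tag{6}$$

The first statement holds because each $\gamma$ containing $i$ is compatible with exactly one value of $k$. The conditional law under $P_0$ mixes these two laws with positive weights.

Fix $\delta\in(0,1/2)$ so small that, for all $i$,

$$\bar\sigma_iM\delta<|f_i(S)|\qquad\text{and}\qquad\sigma_i\big(1-\delta-M\delta/|f_i(S)|\big)>0.\tag{7}$$

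**Lemma 5.** *In a chain elaboration with $\varepsilon\le\delta$, let $\beta$ be a RANE, a RABNE or an RRBNE with $\pi_\beta(S)\ge1-\delta$. Then the players outside $K$ play as at $S$, and all committed types switch. Moreover, some type $n\le N$ of some player in $K$ does not switch.*

*Proof.* A player outside $K$ has one type, so under each notion she minimizes $x_i\rho^i(-f_i(x))$. By Lemma 1(i),

$$|\rho^i(-f_i(x))+f_i(S)|\le\bar\sigma_i\,\mathbb E|f_i(x)-f_i(S)|\le\bar\sigma_iM\delta.$$

By (7), she plays as at $S$.

The loss of a committed type does not depend on the opponents, so she switches under both interim notions. In a RANE, the event that $t_i$ is committed equals $\{L^i_\beta\ge M+1\}$ and has probability at most $\delta$. By Lemma 1(ii) and (7), $Z^i>0$ on this event. Lemma 1(iii) then forces her to switch.

If all types $n\le N$ switched, some player would switch at every state in the support of $P_0$. This would give $\pi_\beta(S)\le\xi<1-\delta$. ∎

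To disprove robustness, it is therefore enough to establish the following **induction step**, for a value of $\xi$ that does not depend on $\beta$: if $I<n\le N$ and all types below $n$ switch, then type $n$ of every $i\in K$ switches.

*Proof of necessity in Theorem 2.* Let $\nu$ be an exit or entry cascade. For any $\varepsilon\le\delta$, form its chain elaboration. Suppose that $\beta$ is a RANE with $\pi_\beta(S)\ge1-\delta$, and take $Z^i$ from Lemma 1(iii). We verify the induction step.

*Exit cascades.* By (3), $d_i(\gamma_{<i})\ge0$ for some $\gamma$ in the support of $\nu$. Monotonicity and the absence of ties give $d_i(K\setminus\{i\})>0$. By (3) and (6),

$$\mathbb E[d_i(Q)\,|\,t_i=n]>0\tag{8}$$

under $P_0$, and hence under $P$ for small $\xi$. The induction hypothesis gives $f_i(x)\le f_i(S\setminus Q)=-d_i(Q)$.

Suppose that type $n$ has $x_i>0$. Let $B=\{L^i_\beta\ge0\}$ and $z=\sigma_i(1-P(B))$. By (2) with $r=f_i(S)$ and by (7), $z>0$. Among the states with $t_i=n$, those with $f_i(x)<0$ lie in $B$ and those with $f_i(x)>0$ do not. Lemma 1(ii) thus gives $Z^if_i(x)\le zf_i(x)$ at all of them. By (8), $\mathbb E[Z^if_i(x)|t_i=n]<0$, which contradicts Lemma 1(iii). Hence $x_i=0$.

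*Entry cascades.* Now $f_i(x)\ge f_i(S\cup Q)$. If $\theta_i>0$, then (8) follows as before. Since $\underline\sigma_i\le Z^i\le\bar\sigma_i$,

$$Z^if_i(x)\ge\bar\sigma_ih_i(f_i(x))\ge\bar\sigma_id_i(Q).$$

Therefore $\mathbb E[Z^if_i(x)|t_i=n]>0$.

If $\theta_i=0$, then $d_i\le0$. So (3) and (6) force $f_i(S\cup Q)>0$ at every state with $t_i=n$ in the support of $P_0$. Fix one such state $t$. Since $i$ is responsive, Lemma 1(i) gives

$$P(t)Z^i(t)\ge\int_0^{P_0(t)/2}\sigma_i>0,$$

a bound that does not depend on $\xi$. States outside the support of $P_0$ contribute at least $-\bar\sigma_iM\xi$ to $\mathbb E[Z^if_i(x)\mathbf 1_{t_i=n}]$. This expectation is therefore positive for small $\xi$.

In both cases Lemma 1(iii) gives $x_i=1$. Only finitely many conditions were imposed on $\xi$, and none involves $\beta$. ∎

The asymmetry between exit and entry comes from the reference point. While investors withdraw, no outcome is better for them than the equilibrium, so the kink plays no role. A potential entrant compares outcomes on both sides of her reference point and discounts the favorable ones.

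### 3.3 Revised interim play

The equivalence results in [1] require additional hypotheses, including a positive dual weight for every type. This can fail under AV@R, and a type with zero weight revises to the worst-case criterion. We therefore treat RRBNE directly.

**Theorem 3.** (AV@R players). *Let $\rho^i=\mathrm{AV@R}_{\alpha_i}$ with $\alpha_i\in(0,1)$ for all $i$. For a pure equilibrium $S$ of an investment game, the following are equivalent:*

*(i) $S$ is RANE-robust;*

*(ii) $S$ is RRBNE-robust;*

*(iii) $S$ admits no exit cascade.*

*Proof.* Here $J=\emptyset$, so (i) and (iii) are equivalent by Theorem 2.

Suppose that there is an exit cascade. In its chain elaboration, the revised risk of type $n$ is $x_i$ times a conditional AV@R of $-f_i(x)$. At every level, AV@R is at least the expectation. Under the induction hypothesis, this expectation is positive by (8). Thus $x_i=0$, the induction step holds, and (ii) fails.

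Now assume (iii), and fix an $\varepsilon$-elaboration. Take $D_i$, $B_2$, $G$ and $\delta$ from the sufficiency proof, and take $C_i$ and $H_i$ from Lemma 3. Fix the types outside $D_i$ at their actions in $S$.

*Types in $D_i$.* Assign two agents to each such type. The first chooses $\beta_i(t_i)$ to minimize $\mathrm{AV@R}_{1-w}(X^i_\beta|t_i)$. The second chooses $w\in[0,1]$ to maximize

$$w\,\mathrm{AV@R}_{1-w}(X^i_\beta|t_i)=\max\big\{\mathbb E[WX^i_\beta|t_i]:0\le W\le1,\ \mathbb E[W|t_i]=w\big\}.\tag{9}$$

Both objectives are jointly continuous. This includes $w=0$, because on a finite space $\mathrm{AV@R}_{1-w}$ equals the maximum for all small $w$. The first objective is convex in $\beta_i(t_i)$, and the second is concave in $w$. The game among the agents therefore has an equilibrium, which completes the definition of $\beta$.

On the states of each such type, let $W^i$ attain (9) at the equilibrium value of $w$. It maximizes $\mathbb E[WX^i_\beta|t_i]$ over all $0\le W\le1$, so

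$$W^i=1\text{ where }X^i_\beta>0,\qquad W^i=0\text{ where }X^i_\beta<0.\tag{10}$$

*Completing the dual variable.* On the states with $t_i\notin D_i$, define $W^i$ as follows.

- If $i\notin S$, set $W^i=\omega_i$ on $G$ and $W^i=0$ elsewhere.
- If $i\in S$, set $W^i=\omega_i$ on $H_i$ and $W^i=\mathbf 1_{\{X^i_\beta\ge0\}}$ elsewhere.

Choose the constant $\omega_i$ so that $\mathbb EW^i=1-\alpha_i$. The events $G$ and $H_i$ have probability at least $1-2\delta/\kappa$. Hence $(1-\alpha_i)/2\le\omega_i\le1$ for small $\varepsilon$.

Now (10) holds everywhere. Thus $Z^i=W^i/(1-\alpha_i)$ lies in $\mathfrak M$ and attains the upper bound $\bar\sigma_i\mathbb E(X^i_\beta)^+$ on $\mathbb E[ZX^i_\beta]$. It is therefore optimal for $L^i_\beta$. The induced revised level is $1-\mathbb E[W^i|t_i]$, so the types in $D_i$ act optimally by construction.

*Types outside $D_i$.* The nonempty event $G$ is a product set and $P$ has full support. Hence every such type has $P(G|t_i)>0$ and $\mathbb E[W^i|t_i]>0$. We next determine the sign of $\mathbb E[W^if_i(x)|t_i]$.

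- If $i\notin S$, it equals $\omega_iP(G|t_i)f_i(S)<0$.
- If $i\in S$ and $t_i\in C_i$, it is at least $\omega_i(1-\kappa)m-M\kappa\ge0$.
- If $i\in S$ and $t_i\notin C_i$, then $W^i=1$ off $B_2$ by (5). By (4) and (5), it is at least $c$.

In each case the prescribed action minimizes $\mathbb E[W^iX^i|t_i]$. The weight $W^i$ attains (9) at $\beta$ by (10), and it remains feasible after any deviation. No deviation can therefore lower the revised risk. So $\beta$ is an RRBNE with $\pi_\beta(S)\ge1-\delta$. ∎

## 4 Effects of risk revision

### 4.1 Players who do not revise

We now separate the effect of revision from that of risk aversion. In the next lemma, $\rho^i$ is applied to the law of its argument under $\nu$.

**Lemma 6.** *Let $S$ and $S'$ be pure equilibria of an investment game with $S'\not\subseteq S$. There are a nonempty set $K\subseteq S'\setminus S$ and a distribution $\nu$ on the orderings of $K$ such that one of the following holds:*

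*(a) $\rho^i(-f_i(S\cup\gamma_{<i}))\le0$ for all $i\in K$;*

*(b) $\rho^i(-f_i(S'\setminus\gamma_{<i}))\ge0$ for all $i\in K$.*

*Proof.* For $b\in[0,I+1]^{S'\setminus S}$, order the players of $S'\setminus S$ by increasing $b_j+e_j$, where the $e_j$ are independent and uniform on $[0,1]$. Call this random ordering $\gamma$, and put

$$F_i(b)=\rho^i\big(-f_i((S\cap S')\cup\gamma_{<i})\big).$$

The map $F$ is continuous by (1). By Brouwer's theorem, some $b$ equals the projection of $b+F(b)$ onto the cube. At this point, $F_i(b)\le0$ if $b_i<I+1$, and $F_i(b)\ge0$ if $b_i>0$.

For some $k\in\{0,\dots,I\}$, the interval $(k,k+1)$ contains no $b_j$. Suppose that $K=\{j:b_j\le k\}$ is nonempty. Its members almost surely precede all other players and have $F_i(b)\le0$. By monotonicity, the induced ordering of $K$ satisfies (a).

Otherwise, every $b_j$ is positive. The reversal of $\gamma$ then satisfies (b) with $K=S'\setminus S$. ∎

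**Theorem 4.** (Uniqueness without revision). *For any bounded spectra, an investment game has at most one RABNE-robust pure equilibrium.*

*Proof.* We first record a fact about a finitely valued loss $Y$ that is never zero. If $\rho(Y)\le0$, then mixing its law, with positive weight, with a point mass at or below $\min Y$ makes the risk strictly negative. If $\rho(Y)\ge0$, then mixing with a point mass at or above $\max Y$ makes it strictly positive.

When $\rho(Y)\neq0$, this follows from monotonicity of (1). Let $\rho(Y)=0$ and $p=P(Y>0)$. We have $P(Y>s)=p$ for $s$ near zero, so (1) forces $0<\psi(p)<1$. Thus $0<p<1$ and, by concavity, $\psi$ is strictly increasing near $p$. Mixing moves all the probabilities $P(Y>s)$ weakly in one direction, and strictly for $s$ near zero. The fact follows from (1).

Take two distinct pure equilibria, labeled so that $S'\not\subseteq S$, and apply Lemma 6.

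In case (a), form the chain elaboration of $\nu$ at $S$. By (6) and the fact above,

$$\rho^i(-f_i(S\cup Q)\,|\,t_i=n)<0$$

under $P_0$, and hence under $P$ for small $\xi$. Under the induction hypothesis, $f_i(x)\ge f_i(S\cup Q)$. Type $n$ minimizes $x_i\,\rho^i(-f_i(x)|t_i=n)$, so she invests. Thus $S$ is not RABNE-robust.

In case (b), form the chain elaboration at $S'$. In the same way, $\rho^i(-f_i(S'\setminus Q)|t_i=n)>0$ and $f_i(x)\le f_i(S'\setminus Q)$. Type $n$ withdraws, so $S'$ is not RABNE-robust. ∎

### 4.2 Comparison with risk-neutral players

**Corollary 1.** *Consider an investment game.*

*(i) Suppose that a pure equilibrium $S$ is robust for risk-neutral players. Then, for any bounded spectra, $S$ is RANE-robust and contains every RANE-robust pure equilibrium.*

*(ii) If all players use AV@R at levels in $(0,1)$, the smallest pure equilibrium is both RANE-robust and RRBNE-robust.*

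*Proof.* (i) Exit cascades do not depend on the spectra. Since $h_i(s)\le s$, every entry cascade is also one for risk-neutral players. Theorem 2 gives the first claim.

Let $S'\not\subseteq S$ be a pure equilibrium. Lemma 6, applied with expectations, gives a risk-neutral entry cascade at $S$ or an exit cascade at $S'$. The former is excluded, so $S'$ is not RANE-robust.

(ii) Starting from the empty set, add one player at a time whose return is positive, until none remains. By monotonicity, the result is the smallest pure equilibrium. Suppose that it has an exit cascade, and let $i$ be the earliest added player who occurs in it. Then $d_i(\gamma_{<i})<0$ for every sequence in the support that contains $i$, which contradicts (3). Theorem 3 completes the proof. ∎

Adding a function of the opponents' actions to a player's loss has no effect on risk-neutral players. For risk-revising players it changes which outcomes count as gains. Consequently, Corollary 1(i) can fail when no action is safe.

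**Proposition 1.** *Consider the symmetric supermodular game with three players and the following losses.*

| Opponents choosing 1 | 0 | 1 | 2 |
|---|---|---|---|
| Loss from action 0 | $0$ | $-4$ | $6$ |
| Loss from action 1 | $2$ | $-2$ | $3$ |

*The profile $(0,0,0)$ is the unique maximizer of the payoff potential and is robust for risk-neutral players. It is not RANE-robust for AV@R players at any levels in $(0,1)$.*

*Proof.* The advantage of action 1 is $f=(-2,-2,3)$. The potential is therefore $0,-2,-4,-1$ when $0,1,2,3$ players choose action 1. For risk-neutral players, the game is equivalent to the investment game with return $f$. The incentives along any sequence sum to $-2$, $-4$ or $-1$. So there is no cascade, and Theorem 2 gives robustness.

For AV@R players, take the chain elaboration at $(0,0,0)$ with $\nu$ uniform on the six orderings. Let $\varepsilon\le\delta$, where $(1+2M)\delta<\min_i\min(\alpha_i,1-\alpha_i)$. Suppose that a RANE $\beta$ has $\pi_\beta(0,0,0)\ge1-\delta$. Committed types switch, as in Lemma 5. By (2) and Lemma 1,

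$$Z^i=\bar\sigma_i\text{ where }L^i_\beta\ge\tfrac12,\qquad Z^i=0\text{ where }L^i_\beta<-\tfrac12.$$

Consider type $n$ under the induction hypothesis, and let $f_i(x)$ be her advantage from action 1.

- If $|Q|=2$, then $L^i_\beta\ge3$, so $Z^if_i(x)=3\bar\sigma_i$.
- If $|Q|=1$, the table gives $L^i_\beta=(2-x_i)f_i(x)$. Thus $Z^i=0$ whenever $f_i(x)<-1/2$, and so $Z^if_i(x)\ge-\bar\sigma_i/2$.
- If $|Q|=0$, then $Z^if_i(x)\ge-2\bar\sigma_i$.

The three cases are equally likely under $P_1$, and only the first occurs under $P_2$. Since $3-\frac12-2>0$, type $n$ switches when $\xi$ is small. Induction gives $\pi_\beta(0,0,0)\le\xi$, a contradiction. ∎

## 5 Numerical example

Consider a stag hunt in which an investor gains $u_i>0$ if all others invest and loses $v_i>0$ otherwise. The pure equilibria are $\mathcal I$ and $\emptyset$.

In an exit cascade at $\mathcal I$, condition (3) allows player $i$ to be first with probability at most $v_i/(u_i+v_i)$. An entry cascade at $\emptyset$ must give positive probability to complete orderings. Conditionally on these, $i$ must be last with probability at least $v_i/(\theta_iu_i+v_i)$. Conversely, any distribution on complete orderings that meets one of these families of bounds is a cascade of the corresponding kind. Theorem 2 yields

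$$\mathcal I\text{ is RANE-robust}\iff\sum_i\frac{v_i}{u_i+v_i}<1,$$

$$\emptyset\text{ is RANE-robust}\iff\sum_i\frac{v_i}{\theta_iu_i+v_i}>1.$$

Take two players with $u_i=4$, $v_i=1$ and a common spectrum. Joint investment is RANE-robust for every bounded spectrum. No investment is RANE-robust exactly when $\theta<1/4$.

To see the role of revision, let both players use $\mathrm{AV@R}_{1/3}$. Consider a rare type who believes that her opponent invests with probability $1/2$. If she invests, she loses $1$ or $-4$ with equal probability. Abstaining has risk zero.

| Situation | Reference loss | Interim level if she invests | Risk of investing |
|---|---|---|---|
| No revision | none | $1/3$ | $-1/4$ |
| Revision near $\emptyset$ | $0$ | $1/2$ (forced) | $1$ |
| Revision near $\mathcal I$ | $-4$ | $0$ (admissible) | $-3/2$ |

Without revision this type invests, and the proof of Theorem 4 shows that $\emptyset$ is not RABNE-robust. At ex ante level $1/2$, her unrevised risk would be $1$, and $\mathcal I$ would fail to be RABNE-robust. With revision, the same belief supports abstention near $\emptyset$ and investment near $\mathcal I$. By Theorem 3, both equilibria are RRBNE-robust at every level in $(0,1)$.

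Now let $I/2$ disjoint pairs play this game. An exit cascade would induce one within some pair, which is impossible. Hence all $2^{I/2}$ pure equilibria are RRBNE-robust.

Revision can also restore existence. Place three players on a cycle, with $f_i=1$ if player $i-1$ invests and $f_i=-1$ otherwise. The pure equilibria are again $\emptyset$ and $\mathcal I$. The uniform distribution on the three rotations of $(1,2,3)$ is an exit cascade at $\mathcal I$ and a risk-neutral entry cascade at $\emptyset$. Risk-neutral players thus have no robust pure equilibrium, whereas $\emptyset$ is robust for AV@R players by Corollary 1(ii).

## 6 Concluding remarks

Risk revision has no effect under complete information, but it changes which equilibria survive a small amount of incomplete information. For bounded spectra, it makes the loss at a strict equilibrium a reference point for rare types. In investment games this leads to an exact test for robustness and to a multiplicity that non-revising players cannot exhibit.

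Two questions remain open. The first concerns unbounded spectra and non-spectral risk measures, which Lemma 2 does not cover. The second concerns games without a safe action. Theorem 1 still applies to them when the spectra are constant near both ends. However, types may then mix in order to hedge around the reference point, and we do not have an exact test for that case.
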